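# Recovering $n$-Way Sensitivity Functions of Bounded Width from a Constant Number of Exact One-Way Analyses

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagation in a junction tree yields a one-way sensitivity analysis for every parameter of a Bayesian network. The known way of combining such analyses into an $n$-way analysis takes exponentially many propagations in $n$. In this paper, we show that the number required does not grow with $n$ when the network has bounded width. Suppose that some junction tree has at most $\kappa$ configurations per clique and $\sqrt\kappa$ per separator, and that the parameters belong to distinct conditional distributions, co-varied proportionally. Then exact one-way analyses at $9\kappa+1$ random settings determine the entire $n$-way function with probability one, without any knowledge of the graph or the tables. For large $n$, this is optimal up to a constant factor among methods that read only one-way analyses. If random likelihood evidence is entered as well, the same number serves all posterior marginals at once. We also give a reconstruction from $8\kappa^2$ propagations that uses exact complex arithmetic with root extraction. For fixed $\kappa$, it takes linear time if the tree is known and polynomial time otherwise.

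## 1 INTRODUCTION

The parameters of a Bayesian network are seldom inaccurate one at a time. An assessment of robustness therefore calls for an *$n$-way sensitivity analysis*, which expresses an output as a function of $n$ parameters jointly. What is cheap to obtain is a *one-way analysis*, in which all parameters but one are held fixed.

Kjærulff & van der Gaag (2000) showed that a fixed number of propagations delivers the one-way analyses of an output for all parameters. They also proposed to obtain an $n$-way analysis by repeating this computation at different settings of the $n$ parameters and solving for the $2^n$ coefficients. The number of propagations then becomes exponential in $n$. Their work thus raises the question of how many one-way analyses an $n$-way analysis really takes.

In this paper, we answer the question up to a constant factor. We say that a junction tree has *width at most $\kappa$* if its cliques have at most $\kappa$ configurations and its separators at most $\sqrt\kappa$. A network of binary variables with treewidth $w\ge1$, for example, has such a tree with $\kappa=4^w$. We prove that $9\kappa+1$ random propagations suffice with probability one, for every $n$, and that $\lfloor\sqrt\kappa/2\rfloor^2$ can be necessary for large $n$. The upper bound holds for every network of that width, including networks with zeros and functional relationships. The parameters may lie anywhere in the tree, and neither the tree nor $\kappa$ need be known.

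Since the results of a one-way analysis are essentially marginal probabilities, we obtain an identification theorem as well. In a network of width at most $\kappa$, with any number of hidden variables, the joint distribution of a set of variables is determined by their single-variable marginals under $9\kappa+1$ random choices of likelihood evidence.

Two restrictions apply throughout. First, we treat propagation as a black box that returns one-way analyses. A user who holds the clique potentials can contract the junction tree directly, and we claim no saving for that user. Second, all numbers are exact, and we make no claim of numerical stability.

Section 2 sets out the form of the functions under study, and Section 3 reviews earlier methods. The upper bound is proved in Section 4 and extended to all outputs in Section 5. Section 6 gives the lower bound, and Section 7 the fast reconstruction. Section 8 concludes.

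## 2 THE BASIC PROPERTIES

### Tree models

A *structure* on the parameters $x_1,\dots,x_n$ consists of the following.

- A tree, each node $C$ of which has a finite set $\Omega_C$ of states.
- For each edge, a finite separator set $\Sigma$ with a map into it from the state set of either end node. A joint state $(\omega_C)$ is *consistent* if the two maps agree on every edge.
- For each parameter $x_i$, a node $C(i)$ to which it is attached, and a factor $\ell_i(\omega)\in\{1,x_i,1-x_i\}$ for each state $\omega$ of that node.

A *tree model* is a structure together with potentials $\psi_C:\Omega_C\to\mathbb C$. Its function is the multilinear polynomial

$$f_\psi(x)=\sum_{\omega\text{ consistent}}\ \prod_C\psi_C(\omega_C)\prod_{i=1}^n\ell_i(\omega_{C(i)}).\tag{1}$$

For a positive integer $\kappa$, the model has *width at most $\kappa$* if all $|\Omega_C|\le\kappa$ and all $|\Sigma|^2\le\kappa$. It is *real* if its potentials are real.

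Now let $x_i=p(b_i\,|\,\pi_i)$ be parameters of a Bayesian network, taken from distinct conditional distributions and with initial values below 1. Under proportional co-variation, every other entry in the distribution of $x_i$ is a constant times $1-x_i$. For evidence $e$ of positive probability, $f=p(e)(x)$ is therefore a non-zero function of the form (1) on any junction tree for the network.

A propagation at a setting $x$ gives the linear function that relates $p(e)$ to each separate $x_i$ (Kjærulff & van der Gaag 2000, Corollary 1). Equivalently, it gives $f(x)$ and all derivatives $\partial_if(x)$. Our methods use only the *report*

$$\bigl(\partial_1f(x)/f(x),\ \dots,\ \partial_nf(x)/f(x)\bigr)$$

and recover $f$ up to a constant factor. One non-zero value of $f$ then fixes the factor.

### Contracting and splitting

**Lemma 1** *In a tree model of width at most $\kappa$, let $C_0$ be a node, and fix all but $m\ge1$ of the parameters at constants. The resulting function has a tree model of width at most $\kappa$ with fewer than $4m$ nodes. Its structure does not depend on the original potentials, and its potentials, fewer than $4m\kappa$ numbers in all, are polynomials in them. The node $C_0$ is retained, and the two models also agree when its state is fixed.*

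*Proof:* Absorb the constant factors into the potentials. Mark $C_0$, the nodes of the $m$ remaining parameters, and the branching nodes of the subtree that these span. At most $2m$ nodes are marked, and each connected component of unmarked nodes has one or two marked neighbours.

Sum out each component. A component with one marked neighbour is absorbed into the potential of that neighbour. A component with two becomes a single node whose state set is the product $\Sigma\times\Sigma'$ of two separator sets, of size at most $\kappa$. There are at most $2m-1$ components of the second kind. □

Choose a root for the tree. A *branch* at a node $C$ is a parameter attached to $C$ or the subtree of a child of $C$. A *part* is a union of branches at one node. If $P$ is the set of parameters in a part at $C$, and $y$ denotes the other parameters, then

$$f(x_P,y)=\sum_{\omega\in\Omega_C}g_\omega(x_P)\,w_\omega(y).\tag{2}$$

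Here $g_\omega$ is the function of the model formed by the part and the node $C$, with potential 1 at $C$ and the state of $C$ fixed at $\omega$.

**Lemma 2** *Let $\mu$ be a monotone, subadditive function on sets of parameters, with $\mu(\emptyset)=0$ and $\mu(\{i\})\le1$. If the set of all parameters has $\mu\ge s\ge1$, then some part has $s\le\mu(P)<2s$.*

*Proof:* Descend to a node whose subtree has $\mu\ge s$ while the subtree of each child has $\mu<s$. Collect its branches one at a time until $\mu\ge s$. The last branch adds at most $s$. □

### Jets

A statement holds for *generic* points if it holds outside a proper algebraic subset of the complex space concerned. It then holds for almost all real points.

The *jet* of a polynomial $h$ in a set $P$ of variables is the vector $j_Ph=(h,(\partial_ih)_{i\in P})$. We omit the subscript when $P$ comprises all variables under consideration. A report thus gives $jf(x)$ up to scale. The *jet rank* of a tuple of polynomials is the dimension of the span of their jets at a generic point. We use exterior products to express dependence: $v_1\wedge\dots\wedge v_t=0$ exactly when the vectors are linearly dependent.

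**Lemma 3** *Let $u=(u_1,\dots,u_b)$ have jet rank $k\ge1$.*

*(a) The matrix of the jets has a $k\times k$ minor that is not identically zero and that uses the column of values and the derivatives in a set $P'$ of $k-1$ variables.*

*(b) Fix the variables outside $P'$ at constants for which this minor is still not identically zero, and call the resulting tuple $u'$. Then the sets $\{\lambda u(x)\}$ and $\{\lambda u'(z)\}$ have the same Zariski closure $X$, an irreducible cone of dimension $k$. In particular, a linear combination of the $u_a$ that vanishes after the substitution vanishes identically.*

*Proof:* The column of values is non-zero, so it extends to a basis of the column space over the field of rational functions. This gives (a).

For (b), the maps $(\lambda,x)\mapsto\lambda u(x)$ and $(\lambda,z)\mapsto\lambda u'(z)$ both have Jacobians of generic rank $k$. The closures of their images are thus irreducible of dimension $k$. One contains the other, so they are equal, and the same linear forms vanish on both. □

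Substitutions that preserve Jacobian rank are used in a similar way by Beecken et al. (2013) for identity testing.

## 3 CURRENT METHODS

Castillo et al. (1997) find the coefficients of a sensitivity function by interpolation, with one network evaluation per coefficient. Kjærulff & van der Gaag (2000) count $2n+1$ equations per propagation. At most $n+1$ of these are independent, since all of them follow from the jet. Linear interpolation of an unrestricted $n$-way function therefore needs at least $2^n/(n+1)$ propagations. It follows from Catalisano et al. (2011) that this number, rounded up, suffices for $n\ge5$.

Other methods work inside the network. Coupé et al. (2000) propagate tables of coefficients, and Darwiche (2003) differentiates a compiled circuit. Ballester-Ripoll & Leonelli (2023, 2024) use automatic differentiation for one- and two-way analyses and tensor networks for variance-based analyses. All of these need the tables of the network.

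Functions of the form (1) are also studied as tree tensor networks and, for chains, as tensor trains or weighted automata. Chains can be recovered from function values (Beimel et al. 2000, Oseledets & Tyrtyshnikov 2010) and from contractions that leave one variable free (Alger et al. 2020). The number of queries in these methods grows at least linearly with $n$.

The closest results with a count independent of $n$ concern other classes of functions. Levitt & Martinsson (2024) recover a hierarchically low-rank matrix from a number of matrix-vector products proportional to the rank. For a symmetric matrix, these products are gradients of a quadratic form. Their re-use of one set of samples at every level of a tree has a non-linear counterpart in Section 7. Milli et al. (2019) recover two-layer neural networks from a number of gradients that is independent of the input dimension. Our functions, in contrast, may have degree $n$, so that varying all parameters at once changes the unknown messages on both sides of every separator.

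## 4 $n$-WAY ANALYSIS FROM ONE-WAY ANALYSES

In this section, we first show that $9\kappa$ reports detect every first-order change of the function, other than a change of scale. We then turn this local property into a method of identification.

We begin with a lemma on families of linear maps. Its proof adapts the stationarity argument used for secant varieties by Ådlandsvik (1988) and Taveira Blomenhofer & Casarotti (2023).

**Lemma 4** *Let $E_x:W\to W'$ be linear maps between finite-dimensional spaces, depending polynomially on $x$ and with generic rank $\rho\ge1$. Let $N=\bigcap_x\ker E_x$. If*

$$Q\ \ge\ \frac{\dim(W/N)}{\rho}+\rho,$$

*then one fixed proper subspace of $W$ contains $\bigcap_{q\le Q}\ker E_{x^q}$ for generic $(x^1,\dots,x^Q)$.*

*Proof:* Write $K(x^1,\dots,x^q)$ for the intersection of the first $q$ kernels. Let $\rho_q$ be the dimension of its image under $E_x$, for generic $(x^1,\dots,x^q,x)$. Then $\rho=\rho_0\ge\rho_1\ge\cdots$, and adding a further generic point lowers the dimension of the intersection by $\rho_q$.

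Let $a$ be the first index with $\rho_a<\rho$. Every intersection contains $N$, so $a\rho\le\dim(W/N)$. The $\rho+1$ numbers $\rho_a,\dots,\rho_{a+\rho}$ lie in $\{0,\dots,\rho-1\}$. Hence $\rho_q=\rho_{q+1}<\rho$ for some $q<Q$.

By inclusion and equality of dimensions, we have generically

$$E_xK(x^1,\dots,x^q)=E_xK(x^1,\dots,x^{q+1})=E_xK(x^2,\dots,x^{q+1}).$$

Applying this $q$ times gives

$$E_xK(x^1,\dots,x^q)=E_xK(z^1,\dots,z^q)$$

for generic values of all $2q+1$ points. Fix $x,z^1,\dots,z^q$ such that the equality holds for generic $x^1,\dots,x^q$, the right-hand side $V$ has dimension $\rho_q$, and $E_x$ has rank $\rho$. Then $E_x^{-1}(V)$ is the required subspace. □

The subspace does not depend on the points $x^1,\dots,x^Q$. This is what allows the same points to serve in every part of the tree.

**Theorem 1** *Let $f=f_\psi\ne0$ be the function of a tree model of width at most $\kappa$. For a change $\delta$ of the potentials, write*

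$$h_\delta=\frac{d}{d\varepsilon}f_{\psi+\varepsilon\delta}\Big|_{\varepsilon=0},$$

*and let $T_\psi$ be the linear space of all $h_\delta$. For generic $(x^1,\dots,x^{9\kappa})$, every $h\in T_\psi$ with*

$$jf(x^q)\wedge jh(x^q)=0,\qquad q=1,\dots,9\kappa,\tag{3}$$

*is a constant multiple of $f$.*

*Proof:* Consider the subspaces of $T_\psi$ that contain all solutions of (3) for generic points. The intersection of two such subspaces is again one, so there is a smallest, $W$. We show that $W$ consists of multiples of $f$.

*An inequality for every decomposition.* Take either the decomposition (2) of a part, or the trivial decomposition, in which $P$ comprises all parameters and the only term has $g=f$ and $w=1$. Let $t$ be the jet rank of the $g_\omega$, so that $1\le t\le\kappa$. Choose $g_1,\dots,g_t$ among them with generically independent jets. For $h\in W$, define

$$E_x(h)=jg_1(x_P)\wedge\dots\wedge jg_t(x_P)\wedge j_Ph(x).$$

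At a generic point, $E_x(h)$ records $j_Ph(x)$ modulo the span of the jets of the $g_\omega$. Let $\rho$ and $N$ be as in Lemma 4. We claim that

$$\rho\ge1\quad\Longrightarrow\quad\frac{4\kappa(t+\rho-1)}{\rho}+\rho>9\kappa.\tag{4}$$

Suppose that $\rho\ge1$, and put $m=t+\rho-1\ge1$. Form the tuple consisting of the $g_\omega$ and a basis of $W$. Its jets in $P$ generically span a space of dimension $m+1$. As in Lemma 3(a), choose a non-zero minor of that size which uses the values and the derivatives in a set $P'\subseteq P$ of $m$ variables. Fix the variables of $P\setminus P'$ at constants $c$ such that the minor remains a non-zero polynomial in $(x_{P'},y)$. For generic $y$, Lemma 3(b) then applies to the tuple, regarded as polynomials in $x_P$.

With dots denoting derivatives in the direction $\delta$, we have

$$h_\delta=\sum_\omega\dot g_\omega w_\omega+\sum_\omega g_\omega\dot w_\omega .$$

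By Lemma 1, the restricted tuple $(g_\omega|_c)_\omega$ depends on $\psi$ through fewer than $4m\kappa$ polynomials. By the chain rule, the linear map $\delta\mapsto(\dot g_\omega|_c)_\omega$ has rank at most $4m\kappa$.

Suppose that $\delta$ lies in the kernel of this map and that $h_\delta\in W$. For generic $y$, the polynomial

$$h_\delta(\cdot,y)-\sum_\omega\dot w_\omega(y)\,g_\omega$$

is a linear combination of members of our tuple and vanishes after the substitution of $c$. By Lemma 3(b), it vanishes identically. So $h_\delta=\sum_\omega g_\omega\dot w_\omega$, and hence $h_\delta\in N$. It follows that

$$\dim(W/N)\le4m\kappa .$$

The jet $j_Pf(x)$ lies in the span of the jets of the $g_\omega$. For generic points, therefore, every solution of (3) lies in the kernels of all the $E_{x^q}$. If the inequality in (4) failed, Lemma 4 would place these solutions in a fixed proper subspace of $W$, contrary to the choice of $W$. This proves (4).

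*Choosing the decomposition.* For a set $P$ of parameters, let $\mu(P)$ be the generic rank of the map $h\mapsto(\partial_ih(x))_{i\in P}$ on $W$. As the rank function of the columns of a matrix, $\mu$ satisfies the conditions of Lemma 2.

Suppose that the set of all parameters has $\mu\ge2\kappa$. Then some part has $2\kappa\le\mu(P)<4\kappa$. For this part,

$$\kappa\le\mu(P)-t\le\rho\le\mu(P)+1\le4\kappa .$$

The expression in (4) is at most $4\kappa+4\kappa^2/\rho+\rho$. This is convex in $\rho$ and equals $9\kappa$ at both $\rho=\kappa$ and $\rho=4\kappa$, which contradicts (4).

The set of all parameters therefore has $\mu<2\kappa$. The trivial decomposition now has $t=1$ and $\rho\le2\kappa$. If $\rho\ge1$, the expression in (4) is at most $6\kappa$, again a contradiction. So $\rho=0$. Every $h\in W$ thus satisfies $f\,\partial_ih=h\,\partial_if$ for all $i$, and $h/f$ is constant. □

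Theorem 1 does not say that $f$ is the only function of bounded width that fits the reports. For example, given $Q$ points and a large enough $n$, there are non-zero linear forms $\ell,\ell'$ in disjoint sets of variables that vanish at all the points. The functions $1$ and $1+\ell\ell'$ then have the same reports. Such a function is tailored to the points, however, and a fresh point exposes it. Our method therefore draws up a finite list of candidates and tests them on one more report.

We use three standard facts about semialgebraic sets (van den Dries 1998, Chapters 3, 6 and 7):

- A semialgebraic map has a semialgebraic right inverse on its image.
- The domain of a semialgebraic map can be partitioned into finitely many semialgebraic $C^1$ submanifolds, on each of which the map is $C^1$.
- A semialgebraic set has finitely many isolated points.

We identify a multilinear polynomial with its vector of coefficients. For $k=1,2,\dots$, the method performs the following steps.

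1. List the finitely many structures of width at most $k$ with fewer than $4n$ nodes. For each, let $M$ be the set of its functions that have real potentials and Euclidean norm 1. Choose a semialgebraic map $\sigma$ on $M$ with $f_{\sigma(g)}=g$. Partition $M$ into finitely many semialgebraic $C^1$ submanifolds $S$ on which $\sigma$ is $C^1$. These choices do not involve the data.
2. From the first $9k$ reports, form the linear space
$$\Lambda=\{g:\ jf(x^q)\wedge jg(x^q)=0\text{ for }q\le9k\}.$$
3. Take as candidates the isolated points of all the sets $S\cap\Lambda$.
4. If a candidate $g$ satisfies $jf\wedge jg=0$ at $x^{9k+1}$, return its structure and the potentials $\sigma(g)$, and stop.

**Theorem 2** *Let $f\neq0$ be the function of a real tree model of width at most $\kappa$ on $n\ge1$ parameters. Let $x^1,x^2,\dots$ be independent and uniform on $(0,1)^n$. Given only these points and their exact reports, the method, with probability one, stops after at most $9\kappa+1$ reports and returns a tree model for a non-zero multiple of $f$.*

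*Proof:* Almost surely all $f(x^q)$ are non-zero, so that the reports are defined. For each $k$, the list of candidates is finite and independent of $x^{9k+1}$. If a candidate $g$ is not a multiple of $f$, then $jf\wedge jg$ is not identically zero, and $g$ is rejected almost surely. So, with probability one, no wrong answer is ever returned.

It remains to show that a multiple of $f$ is a candidate when $k=\kappa$. Scale $f$ to norm 1. By Lemma 1, it lies on one of the manifolds $S$. Differentiating $f_{\sigma(g)}=g$ along $S$ shows that the tangent space of $S$ at $f$ is contained in $T_{\sigma(f)}$. It is also orthogonal to $f$, as $S$ lies on the unit sphere. By Theorem 1, this tangent space almost surely meets $\Lambda$ only in 0.

If $f$ were not isolated in $S\cap\Lambda$, then a limit of unit secant directions at $f$ would lie both in the tangent space and in $\Lambda$. Hence $f$ is a candidate, and it passes the test in Step 4. □

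All steps can be carried out by real quantifier elimination, although we claim no useful bound on their running time. Note that $\kappa$ may be the width of any real tree model for $f$. It need not be the width of the junction tree in which the propagations are performed.

## 5 ANALYSIS OF ALL OUTPUTS WRT. $n$ PARAMETERS

Kjærulff & van der Gaag treat one output against all parameters, all outputs against one parameter, and joint variation as three separate tasks. Theorem 2 allows them to be combined.

For each value $a$ of each variable of interest $A$, introduce a further parameter $\lambda_{A,a}$. Its factor is $\lambda_{A,a}$ when $A=a$, and 1 otherwise. Setting these parameters amounts to entering likelihood evidence, and leaves the width unchanged. Let $F(x,\lambda)$ be the resulting function. Then $\lambda_{A,a}\,\partial\log F/\partial\lambda_{A,a}$ is the posterior probability of $A=a$ under that evidence. One propagation thus gives the full report for $F$.

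**Corollary 1** *Let a Bayesian network have a junction tree of width at most $\kappa$. Let $e$ and $x_1,\dots,x_n$ be as in Section 2. Perform $9\kappa+1$ propagations, with independent uniform values for $x$ and $\lambda$. With probability one, their exact one-way analyses and posterior marginals determine the $n$-way functions $p(a\,|\,e)(x_1,\dots,x_n)$ for all values of all variables of interest.*

*Proof:* Theorem 2 gives $F$ up to scale, and $p(a\,|\,e)(x)$ equals $(\partial F/\partial\lambda_{A,a})/F$ at $\lambda=(1,\dots,1)$. □

**Corollary 2** *Let $A_1,\dots,A_m$ be any variables of such a network. With probability one, their exact single-variable marginals under $9\kappa+1$ independent uniform choices of $\lambda$ determine the joint distribution $p(A_1,\dots,A_m\,|\,e)$.*

*Proof:* Vary no parameters other than $\lambda$. The coefficients of $F$ are then the probabilities $p(a_1,\dots,a_m,e)$. Apply Theorem 2 and normalise. □

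Since potentials may be negative, the result also covers multilinear tensor trains.

**Corollary 3** *Let $f(x)=u^\top\prod_{i=1}^n\bigl((1-x_i)A_i+x_iB_i\bigr)v$ be non-zero, with real vectors $u,v$ and real $r\times r$ matrices. With probability one, $f$ is determined by its exact values and gradients at $18r^2+1$ independent uniform points, even if the order of the variables in the product is unknown.*

*Proof:* Use a chain whose $i$th node has as its state a row index, a bit and a column index. The width is at most $2r^2$. □

## 6 A LOWER BOUND

We now show that the dependence on the width is optimal. The method may know the graph, choose its settings adaptively, use randomness, and perform arbitrary measurable computations. At each setting it receives the full jet of $p(e)$.

**Theorem 3** *Let $\kappa\ge4$, $d=\lfloor\sqrt\kappa/2\rfloor$, $b=\lceil\log_2d\rceil$ and $n>2b$. There is a family of Bayesian networks, with a common graph, width at most $\kappa$ and $n$ parameters under study, for which the following holds. If*

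$$Q<d^2\,\frac{n-2b}{n+1},$$

*then any method that reads one-way analyses at $Q$ settings has probability zero of returning $p(e)(x)$, for almost every member of the family.*

In particular, $d^2/2$ propagations are necessary once $n\ge4b+1$, and $d^2$ are necessary once $n\ge(2b+1)d^2$.

*Proof:* Take uniformly distributed $d$-valued roots $Y_0,\dots,Y_n$ and binary roots $Z_1,\dots,Z_n$ with $p(Z_i=1)=x_i$. Give $Y_{i-1},Z_i,Y_i$ a common binary child, and let $e$ state that all these children equal 1. The network has a chain of cliques of size $4d^2$, with separators of size $d$. Moreover,

$$p(e)(x)=d^{-(n+1)}\,\mathbf 1^\top\prod_{i=1}^n\bigl((1-x_i)A_i+x_iB_i\bigr)\mathbf 1,$$

where $A_i,B_i\in[0,1]^{d\times d}$ can be chosen freely.

Label the $d$ values by strings of $b$ bits. In the first $b$ positions, let $A_i$ and $B_i$ be the diagonal indicator matrices of the $i$th bit being 0 and 1, respectively. Do likewise in the last $b$ positions. In the remaining positions, let $A_i$ be the identity and let $B_i$ range over $(0,1)^{d\times d}$. Every entry of every free $B_i$ is then $d^{n+1}$ times the value of $p(e)(x)$ at a suitable point of $\{0,1\}^n$. We thus have a family of distinct functions, indexed by an open cube of dimension $(n-2b)d^2$.

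We claim that, on any connected analytic submanifold of this cube of dimension greater than $Q(n+1)$, a deterministic method with $Q$ settings is correct only on a null set. For $Q=0$, it is correct on at most one point.

For $Q>0$, the answer at the first setting is an analytic map into $\mathbb R^{n+1}$, which has constant rank outside a null set. By the constant rank theorem, the rest of the manifold is covered by countably many charts in which this map is a projection. The fibres in these charts have dimension greater than $(Q-1)(n+1)$. On each fibre, the method continues as a fixed method with $Q-1$ settings. Induction and Fubini's theorem prove the claim.

Apply the claim to the whole cube. A further application of Fubini's theorem covers randomised methods. □

The same proof, with one number per answer, shows that $(n-2b)d^2$ plain evaluations of $p(e)$ are necessary. For large $n$, the derivatives supplied by the outward propagation thus save a factor of order $n$.

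## 7 RECONSTRUCTION IN LINEAR TIME

In this section, we describe a method that eliminates the parameters a few at a time. After each elimination, it converts the available reports into reports for the reduced function at new points. These points are as good as fresh random ones, so no further propagations are needed.

As an *operation* we count an exact arithmetic operation on complex numbers, a test for zero, or the extraction of the roots of a polynomial whose degree is bounded in terms of $\kappa$.

Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of $f$. We call a collection of points *free* if all their coordinates together are algebraically independent over $\mathbb F$. As $\mathbb F$ is countable, independent uniform points are free with probability one. The first of two lemmas is a dimension argument in the manner of Heintz & Schnorr (1980).

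**Lemma 5** *Let $\Delta(\theta,x)$ be a vector of polynomials over $\mathbb F$, with $\theta\in\mathbb C^D$ and $x\in\mathbb C^n$. Let $x^1,\dots,x^Q$ be free, with $Q>D$. If $\Delta(\theta,x^q)=0$ for all $q$, then $\Delta(\theta,\cdot)$ is identically zero.*

*Proof:* Otherwise each $x^q$ satisfies a non-trivial equation over $\mathbb F(\theta)$. The points then have transcendence degree at most $D+Q(n-1)<Qn$ over $\mathbb F$, and are not free. □

**Lemma 6** *In Lemma 3, let $u$ and $u'$ have coefficients in $\mathbb F$, and let $x$ be free. Then $u(x)=\lambda u'(z)$ for some $z$ and $\lambda\ne0$. Every such $z$ is free and algebraic over $\mathbb F(x)$. Moreover, each $\partial_pu'(z)$, $p\in P'$, is a linear combination of $u(x)$ and the $\partial_iu(x)$.*

*Proof:* The projectivisation of $X$ is an irreducible variety of dimension $k-1$ over $\mathbb F$. As $x$ is free, the point $[u(x)]$ lies in no proper subvariety defined over $\mathbb F$. It is therefore a smooth point and belongs to the dense constructible image of $[u']$. This gives $z$ and $\lambda$.

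The ratios of the coordinates of $u(x)$ generate a field of transcendence degree $k-1$ over $\mathbb F$. This field is contained in both $\mathbb F(x)$ and $\mathbb F(z)$. Since $z$ has $k-1$ coordinates, it is free and algebraic over this field.

Finally, $u(x)$ and its derivatives span a space of dimension $k$, which must be the tangent space of $X$ at $u(x)$. As $X$ is a cone, this is also its tangent space at $u'(z)$, which contains each $\partial_pu'(z)$. □

Let $Q=8\kappa^2$, and let $P$ be a set of parameters with $\kappa\le|P|<2\kappa$. Consider the tree models on $P$ of width at most $\kappa$ with fewer than $4|P|$ nodes. A *frame* for $P$ is a tuple $(g_1,\dots,g_t)$, $1\le t\le\kappa$, of jet rank $t$, obtained from such a model by fixing one of its nodes in $t$ different states. A frame *fits* if

$$jg_1\wedge\dots\wedge jg_t\wedge j_Pf=0\tag{5}$$

at all $Q$ points. This can be checked from the reports.

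While at least $\kappa$ parameters remain, the method repeats Steps 1 to 5.

1. Find a set $P$ with $\kappa\le|P|<2\kappa$ for which some frame fits. Write $y$ for the other parameters.
2. Compute the space $U$ of multilinear polynomials $h(x_P)$ such that $jg_1\wedge\dots\wedge jg_t\wedge jh$ is identically zero for every fitting frame. Let $u$ be its reduced echelon basis.
3. Choose $P'$ and constants $c\in\{0,\dots,\kappa\}^{P\setminus P'}$ for $u$ as in Lemma 3. The new function is $f'(z,y)=f(z,c,y)$.
4. For each point $(x_P,y)$, solve $u(x_P)=\lambda u'(z)$ and replace the point by $(z,y)$.
5. For each point and each $p\in P'$, write $\partial_pu'(z)=a_0u(x_P)+\sum_{i\in P}a_i\partial_iu(x_P)$, and set
$$\frac{\partial_pf'}{f'}(z,y)=\lambda\Bigl(a_0+\sum_{i\in P}a_i\frac{\partial_if}{f}(x_P,y)\Bigr).\tag{6}$$
Leave the entries of the report for $y$ unchanged.

When $m<\kappa$ parameters remain, the method ends as follows.

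6. If $m=0$, take $g=1$. Otherwise, find a non-zero function $g$ of a tree model of width at most $\kappa$, with fewer than $4m$ nodes, such that $jg\wedge jf=0$ at all points. Return $g$ and the data $(P,P',c,u)$ of all rounds.

**Theorem 4** *Fix $\kappa$, and let $f\ne0$ be the function of a tree model of width at most $\kappa$. From exact reports at $8\kappa^2$ independent uniform points, the method recovers $f$ up to scale with probability one.*

*(a) If the structure is known, this takes a number of operations linear in $n$ plus the size of the tree. The output allows $f$ to be evaluated at any point in $O(n)$ operations.*

*(b) If the structure is unknown, it takes $O(n^{2\kappa})$ operations. The output allows $f$ to be evaluated at any given point, with probability one, in $O(n^2)$ operations.*

*The implied constants depend on $\kappa$.*

*Proof:* We maintain the following invariant. The current function is non-zero, has coefficients in $\mathbb F$ and has a model of width at most $\kappa$ on the original tree. The current points are free, and their reports are correct.

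*Step 1.* Lemma 2, with $\mu$ the cardinality, gives a part with $\kappa\le|P|<2\kappa$. By (2) and Lemma 1, a maximal subset of its functions $g_\omega$ with generically independent jets is a fitting frame. So a suitable $P$ exists. The rest of the argument applies to whichever $P$ is found.

*Step 2.* Frames come from finitely many structures, each with fewer than $8\kappa^2$ entries in its potentials. By Lemma 5, a frame fits exactly when (5) holds identically. Consequently, every slice $f(\cdot,y)$ lies in $U$, and we can write

$$f(x_P,y)=u(x_P)\cdot w(y)\tag{7}$$

for a tuple $w$ of polynomials. Since some frame fits, $u$ has jet rank $k$ with $1\le k\le\kappa$.

The set of fitting frames is defined by identities over $\mathbb F$ that do not mention the points. So $U$ is invariant under all automorphisms of $\mathbb C$ that fix $\mathbb F$. Its reduced echelon basis is unique, and therefore has coefficients in $\mathbb F$.

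*Step 3.* The minor in Lemma 3 has degree at most $\kappa$ in each variable, so the stated grid contains a suitable $c$. As $|P'|=k-1<\kappa\le|P|$, at least one parameter is eliminated. By Lemma 3(b), the components of $u'$ are linearly independent. Hence $f'=u'\cdot w$ is non-zero, and it determines $w$ and $f$. Substituting the integers $c$ preserves both the width and the field of coefficients.

*Steps 4 and 5.* By Lemma 6, each new block $z^q$ is free and algebraic over $\mathbb F(x_P^q)$. The blocks $x_P^q$ and $y^q$ are jointly free, so the new points are jointly free as well. From (7) we have $f(x_P,y)=\lambda f'(z,y)$ for all $y$. The entries of the report for $y$ are thus unchanged. Taking the scalar product of the relation in Step 5 with $w(y)$ gives (6). The invariant is preserved.

*Step 6.* If $m=0$, the current function is a non-zero constant. Otherwise, Lemma 1 shows that it is itself an admissible choice of $g$. By Lemma 5, any admissible $g$ satisfies $jg\wedge jf=0$ identically, and is thus a multiple of it. Undoing the rounds determines the original function up to scale.

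*Cost of a round.* For a given $P$, the steps involve only the coordinates and report entries that belong to $P$. Their number is bounded in terms of $\kappa$. Each object sought is specified by a first-order formula over $\mathbb C$ of bounded size, and can be found one coordinate at a time. Indeed, quantifier elimination describes the admissible values of the next coordinate as a finite or cofinite set, and a member is found by extracting roots or by trying boundedly many integers. Testing a set $P$, performing a round, and performing Step 6 thus take $O(1)$ operations each. There are at most $n$ rounds.

*Known structure.* Traverse the tree from the leaves. At each node, merge the lists of surviving parameters of its branches one at a time. Whenever the merged list reaches length $\kappa$, it is the parameter set of a part and has length below $2\kappa$. One round shortens it to fewer than $\kappa$. The total cost is linear.

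Each round is undone by a linear map of bounded size that sends $u'$ to $u$. The survivors of a round pass together to one later round or to Step 6. The maps therefore form a tree of $O(n)$ tensors of bounded size, and contracting it from the leaves evaluates $f$ in $O(n)$ operations.

*Unknown structure.* Step 1 tries $O(n^{2\kappa-1})$ sets in each round. To evaluate $f$ at a free point, move the point through Step 4 of every round, and multiply the final value of $g$ by the factors $\lambda$. For an arbitrary point $x$, draw a uniform vector $v$. Each of the points $x+v,\dots,x+(n+1)v$ is free with probability one, and interpolation along this line gives $f(x)$. □

## 8 CONCLUDING REMARKS

We have shown that an $n$-way sensitivity function of width at most $\kappa$ is determined, with probability one, by exact one-way analyses at $9\kappa+1$ random settings. For large $n$, order $\kappa$ settings are necessary. At bounded width, the number of propagations is thus independent of the number of parameters for joint variation, just as Kjærulff & van der Gaag found it to be for separate variation.

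The methods are not yet practical. The one with the optimal number of propagations has no useful time bound. The linear-time method uses $8\kappa^2$ propagations, and its constant factor, which comes from quantifier elimination, grows very quickly with $\kappa$. We do not know whether a number of propagations independent of $n$ can be combined with a running time polynomial in both $n$ and $\kappa$. Nor do we know how many propagations are needed when the reports are rounded or noisy.

## References

Ådlandsvik, B. (1988). Varieties with an extremal number of degenerate higher secant varieties. *Journal für die reine und angewandte Mathematik* 392.

Alger, N., Chen, P. & Ghattas, O. (2020). Tensor train construction from tensor actions, with application to compression of large high order derivative tensors. *SIAM Journal on Scientific Computing* 42.

Ballester-Ripoll, R. & Leonelli, M. (2023). The YODO algorithm: an efficient computational framework for sensitivity analysis in Bayesian networks. arXiv:2302.00364.

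Ballester-Ripoll, R. & Leonelli, M. (2024). Global sensitivity analysis of uncertain parameters in Bayesian networks. arXiv:2406.05764.

Beecken, M., Mittmann, J. & Saxena, N. (2013). Algebraic independence and blackbox identity testing. *Information and Computation* 222.

Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E. & Varricchio, S. (2000). Learning functions represented as multiplicity automata. *Journal of the ACM* 47.

Castillo, E., Gutiérrez, J. M. & Hadi, A. S. (1997). Sensitivity analysis in discrete Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics A* 27.

Catalisano, M. V., Geramita, A. V. & Gimigliano, A. (2011). Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *Journal of Algebraic Geometry* 20.

Coupé, V. M. H., Jensen, F. V., Kjærulff, U. & van der Gaag, L. C. (2000). A computational architecture for $n$-way sensitivity analysis of Bayesian networks. Technical report.

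Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM* 50.

Heintz, J. & Schnorr, C. P. (1980). Testing polynomials which are easy to compute. *Proceedings of the 12th ACM Symposium on Theory of Computing*.

Kjærulff, U. & van der Gaag, L. C. (2000). Making sensitivity analysis computationally efficient. *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3868.

Levitt, J. & Martinsson, P.-G. (2024). Linear-complexity black-box randomized compression of rank-structured matrices. *SIAM Journal on Scientific Computing* 46.

Milli, S., Schmidt, L., Dragan, A. D. & Hardt, M. (2019). Model reconstruction from model explanations. *Proceedings of the Conference on Fairness, Accountability, and Transparency*.

Oseledets, I. & Tyrtyshnikov, E. (2010). TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications* 432.

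Taveira Blomenhofer, A. & Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv preprint.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
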